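# On the Sizes of Learnable Sets That Are Closed under Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow, Freivalds, Gasarch, Kummer, Kurtz, Smith and Stephan used self-describing functions to show that a learnable set of 0-1 valued recursive functions can be large, in the sense of not having recursive measure zero. We determine how much of this survives when the set must be closed under reductions.

We construct a large $BC$-learnable set that is closed under joins and under all primitive recursive truth-table reductions of bounded degree over $GF(2)$. These include the polynomial-time bounded truth-table and parity reductions. The bound on the degree cannot be relaxed. For any recursive, nondecreasing, unbounded $q$, every $BC$-learnable set closed under polynomial-time conjunctive reductions with $q(n)$ queries has recursive *strong* measure zero.

We also find the least size of a team that can learn everything reducible to $k$ members of some large set. For $EX$ it is $k+1$, for every reducibility between polynomial-time many-one and primitive recursive truth-table. For $BC$ it is $k+1$ if such a reducibility includes the conjunctive reductions above.

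## 1 Introduction

Fortnow et al. [FFG+98] asked where, in the hierarchies of inductive inference, learnable sets stop being small. They found that this happens almost at once. Some set in $EX_0$ is neither effectively meager nor of recursive measure zero, and some set in $EX_1$ does not have partial recursive measure zero.

Both examples use functions that begin with a code of their own program. Such sets are fragile. By the recursion theorem, every 0-1 valued recursive function is a tail of a self-describing one. Closing the self-describing functions under many-one reductions therefore yields all 0-1 valued recursive functions. In contrast, the sets whose measure is usually studied, such as complexity classes, are closed under reductions. We ask whether the large learnable sets can be chosen to be closed as well.

For category the answer is no, by a short argument (Section 3). For measure it depends on the reductions, and there is a sharp dividing line. Call a set *large* if it does not have recursive measure zero. View each output bit of a truth-table reduction as a polynomial over $GF(2)$ in the oracle bits.

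1. There is a large set in $BC$ that is closed under joins and under all primitive recursive reductions of bounded degree (Corollary 5.4).
2. Suppose that a set in $BC$ is closed under polynomial-time conjunctive reductions with $q(n)$ queries, where $q$ is recursive, nondecreasing and unbounded. Then it has recursive strong measure zero, and hence recursive measure zero and recursive dimension zero (Corollary 4.6).

Thus a large learnable set can be closed under parities of any length and conjunctions of any fixed length. It cannot be closed under conjunctions whose length grows at any recursive rate, however slow.

Both statements are parts of an exact result about teams. We look for the least $n$ such that, for some large $S$, a team of $n$ machines learns all functions reducible to $k$ members of $S$. Corollary 5.5 gives the following values.

| Reductions | $EX$ | $BC$ |
|---|---|---|
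| polynomial-time many-one | $k+1$ | $1$ |
| primitive recursive, bounded degree | $k+1$ | $1$ |
| polynomial-time conjunctive or disjunctive, $q(n)$ queries | $k+1$ | $k+1$ |
| primitive recursive truth-table | $k+1$ | $k+1$ |

The closest earlier work concerns robust learning, which was introduced to rule out self-description [Ful90, JSW01]. Ott and Stephan [OS02] call a set *hyperrobustly* learnable if one learner identifies all its images under primitive recursive operators. They proved that a hyperrobustly $EX$-learnable set lies in a uniformly recursive family. By [FFG+98, Theorem 4.2], such a set of 0-1 valued functions has recursive measure zero. They also proved that hyperrobust $BC$-learners and hyperrobust $EX$-teams go beyond uniformly recursive families, so this argument does not extend to them. Our results decide whether these sets can be large: not for one $BC$-learner, but, with 0-1 valued images, already for a team of two $EX$-learners. We know of no earlier result that separates bounded from unbounded degree in this setting. A later discussion of the sizes of learnable sets is in [Bel20].

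Several of our tools have precedents. Learning the branches of a family of recursive trees is used in [OS02]. Defeating the members of a team one at a time goes back to [Smi82]. The nested waiting in Lemma 4.3 is related to the fireworks argument [RS14] and the decanter method [Nie09]. The construction in Theorem 5.3 extends the martingale diagonalization of [FFG+98, Theorem 4.4] by the method of conditional expectations.

## 2 Technical Preliminaries

**Notation 2.1**

1. $REC_{0,1}$ is the set of 0-1 valued recursive functions, viewed as a subset of $\{0,1\}^\omega$.
2. The empty string is $\epsilon$. The first $n$ values of $f$ form the string $f\restriction n$. We write $\sqsubseteq$ for the prefix relation, and $[\sigma]=\{f:\sigma\sqsubseteq f\}$.
3. $\sigma*g$ is $g$ with its first $|\sigma|$ values replaced by $\sigma$. These functions are the *finite variants* of $g$.
4. $f+g$ is the pointwise sum modulo 2. The *join* of $f$ and $g$ is $f(0)g(0)f(1)g(1)\cdots$.
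5. An *order* is a recursive, nondecreasing, unbounded function with positive integer values.

### 2.1 Measure and Category

A *martingale* is a function $m$ from strings to nonnegative rationals with $2m(\sigma)=m(\sigma0)+m(\sigma1)$. For a partial martingale, all three values must be defined whenever $m(\sigma0)$ or $m(\sigma1)$ is. The martingale *wins on* $f$ if it is defined and unbounded on the prefixes of $f$.

As in [FFG+98], $\mu_R(S)=0$ means that one total recursive martingale wins on all members of $S$. We write $\mu_P(S)=0$ if a partial recursive one does. A partial martingale that wins on a dense set is total, so the two notions agree on dense sets.

In the Banach–Mazur game two players take turns properly extending a string. A set $S$ is *effectively meager* if the second player has a recursive strategy that always keeps the limit out of $S$.

**Definition 2.2** $S$ has *recursive strong measure zero* if for every recursive $\ell:\mathbb N\to\mathbb N$ there is a recursive sequence of strings $\tau_0,\tau_1,\ldots$ such that $|\tau_s|\ge\ell(s)$ for all $s$, and every $f\in S$ extends $\tau_s$ for infinitely many $s$.

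This is an effective form of Borel's notion. See [HK14] for a related one.

**Lemma 2.3** *If $S$ has recursive strong measure zero, then there is a recursive martingale $m$ such that every $f\in S$ satisfies $m(f\restriction n)\ge2^{n-\sqrt n}$ for infinitely many $n$. In particular $\mu_R(S)=0$.*

**Proof:** Take $\ell(s)=4s^2$. Let $m_s$ start with capital 1, bet everything on $\tau_s(y)$ at each position $y$ with $s\le y<|\tau_s|$, and make no other bets. Put $m=\sum_s2^{-s}m_s$. Since $m_s(\sigma)=1$ for $s\ge|\sigma|$, the values of $m$ are rational and can be computed exactly. For $n=|\tau_s|$ we have $m(\tau_s)\ge2^{n-2s}\ge2^{n-\sqrt n}$. ∎

Such a set therefore also has recursive dimension zero in the sense of [Lut03].

### 2.2 Learning Theory

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the 0-1 valued partial recursive functions. An *inductive inference machine* (IIM) is a total recursive map $M$ from strings to indices.

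**Definition 2.4** ([CS83, Smi82]) $M$ *$EX$-identifies* $f$ if $M(f\restriction n)$ converges to an index of $f$. It *$BC$-identifies* $f$ if $M(f\restriction n)$ is an index of $f$ for almost all $n$. In $EX^*$ the final program may be wrong or undefined at finitely many arguments. In $BC^d$, for $d\in\mathbb N$, almost all programs must be correct at all but at most $d$ arguments.

For each of these criteria $\mathcal I$, we write $S\in[1,n]\mathcal I$ if there are $n$ machines such that every $f\in S$ is $\mathcal I$-identified by one of them. We write $\mathcal I$ for $[1,1]\mathcal I$.

### 2.3 Reductions

All polynomials are multilinear polynomials over $GF(2)$, coded as lists of monomials. Every Boolean function of finitely many variables is given by exactly one such polynomial.

**Definition 2.5** A *$k$-ary reduction* is a recursive sequence $\Theta=(p_n)_{n\in\mathbb N}$ of polynomials in the variables $x_{i,y}$, where $1\le i\le k$ and $y\in\mathbb N$. The function $\Theta(f_1,\ldots,f_k)$ maps $n$ to the value of $p_n$ at $x_{i,y}=f_i(y)$. We use the following families, where $q$ is an order.

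1. $\mathcal T$ (truth-table): the map $n\mapsto p_n$ is primitive recursive.
2. $\mathcal B$ (bounded degree): the members of $\mathcal T$ with $\sup_n\deg p_n<\infty$.
3. $\mathcal M$ (many-one): each $p_n$ is a constant or a variable.
4. $\mathcal C^q$ (conjunctive): each $p_n$ is a constant or a conjunction of at most $q(n)$ variables.
5. $\mathcal D^q$ (disjunctive): each $p_n$ is a constant or a disjunction of at most $q(n)$ variables.

In the last three families, the constant or the list of variables must be computable in time polynomial in the binary length of $n$.

**Definition 2.6** For a family $\mathcal R$ of reductions, let
$$\mathcal R_k(S)=\{\Theta(f_1,\ldots,f_k):\Theta\in\mathcal R\text{ is $k$-ary and }f_1,\ldots,f_k\in S\}.$$
$S$ is *closed under* $\mathcal R$ if $\mathcal R_1(S)\subseteq S$.

For each of the five families, $\mathcal R_k(S)$ contains $S$ and is closed under finite variants. If $S$ is closed under $\mathcal R$ and under joins, then $\mathcal R_k(S)=S$ for all $k\ge1$.

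## 3 Category

In this section small means effectively meager. The example of [FFG+98, Theorem 3.2] cannot be made closed even under finite variants, and teams and boundedly many anomalies do not help. The proof is the usual finite extension argument.

**Theorem 3.1** *Let $k\ge1$ and $d\in\mathbb N$. If $S\in[1,k]BC^d$ is closed under finite variants, then $S$ is effectively meager.*

**Proof:** Let $S_i$ be the part of $S$ identified by the $i$th machine $M_i$. By treating $i=1,\ldots,k$ in turn, choose $\sigma_0$ such that each $S_i$ is either dense in $[\sigma_0]$ or disjoint from it.

Suppose $S_i$ is dense in $[\sigma_0]$. Given $\sigma\sqsupseteq\sigma_0$, search for $\tau\sqsupseteq\sigma$ such that $\varphi_{M_i(\tau)}$ converges at $d+1$ arguments $x\ge|\tau|$. The search ends, by density. We can then extend $\tau$ so as to contradict all $d+1$ values.

On each turn, the second player pads the current string to a greater length that is at least $|\sigma_0|$, and temporarily replaces its beginning by $\sigma_0$. The player makes the above extension once for each dense $S_i$, and then restores the beginning. If $f$ is the limit of the play, then $\sigma_0*f$ belongs to no $S_i$. Hence $f\notin S$. ∎

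## 4 Closure Conditions That Force Small Measure

We now prove the lower bounds. Suppose that $S$ does not have recursive strong measure zero. We defeat a team of $k$ machines by using one member of $S$ per machine. Conjunctive reductions suffice against $BC$-machines, and many-one reductions suffice against $EX$-machines.

Fix a team $M_1,\ldots,M_k$ and one of the criteria $BC$ and $EX$.

**Definition 4.1** $M_i$ *raises an alarm at position $n$* on $h$ if

- $\varphi_{M_i(h\restriction n)}(n)\!\downarrow\,\ne h(n)$, in the case of $BC$;
- $M_i(h\restriction(n+1))\ne M_i(h\restriction n)$, in the case of $EX$.

A string $\eta$ is *$(a,t)$-bad* if at least $t$ machines raise an alarm on $\eta$ at some position $n$ with $a\le n<|\eta|$. A function $g$ has *rank at least $t$* if, on every finite variant of $g$, at least $t$ machines raise infinitely many alarms.

We use three immediate facts.

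1. A machine that identifies $h$ raises only finitely many alarms on $h$.
2. Being $(a,t)$-bad is r.e., uniformly in $a$ and $t$.
3. If $h$ has an $(a,t)$-bad prefix for infinitely many $a$, then at least $t$ machines raise infinitely many alarms on $h$.

Our reductions must run in polynomial time, although they depend on long searches. We arrange this by padding. For $0\le t<k$ let $W_t=\{2^u:u\equiv t \pmod k\}$.

**Definition 4.2** A *schedule on $W_t$* is an algorithm without input that is run at one step per clock tick. It may write down a product $p$ of variables and a number $N$, and ask to *issue $p$ at a position at least $N$*. It then waits for the first later tick $u$ with $2^u\in W_t$ and $2^u\ge N$. At that tick we set $p_{2^u}=p$, and the algorithm is told the position $2^u$. All other $p_n$ are 0.

The positions issued are increasing. One finds $p_{2^u}$ by simulating the clock up to tick $u$. So a schedule defines a unary polynomial-time reduction $\Gamma=(p_n)$ that is *supported on $W_t$*, meaning that $p_n=0$ for $n\notin W_t$. We write $x_y$ for $x_{1,y}$, and the empty product is 1.

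The idea of the next lemma is as follows. A machine that identifies $g$ must eventually predict almost every value of $g$, but the reduction cannot wait for these predictions. It therefore assigns to each of a series of positions a small set of oracles, which will depart from $g$ at that position. While one prediction is outstanding, it goes on with further sets of a new size. For each size, at most one set is left without a prediction.

**Lemma 4.3** *Use $BC$-alarms. Let $t<k$, let $q$ be an order and let $\ell$ be recursive. Let $g\in REC_{0,1}$ have rank at least $t$, and suppose that each finite variant of $g$ is $BC$-identified by some member of the team.*

*Then there are a unary $\Gamma\in\mathcal C^q$ supported on $W_t$ and a recursive sequence $(\tau_s)$ with $|\tau_s|\ge\ell(s)$ such that the following holds. If $f$ extends $\tau_s$ for only finitely many $s$, then $g+\Gamma(f)$ has rank at least $t+1$.*

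**Proof:** Say that $n\ge a$ is *confirmed for $a$* if, for every $\sigma\in\{0,1\}^a$, the string
$$\bigl((\sigma*g)\restriction n\bigr)\,(1-g(n)) \tag{1}$$
is $(a,t+1)$-bad. This relation is r.e.

For each $a$, almost all $n$ are confirmed for $a$. To see this, fix $\sigma$. Some $t$ machines raise infinitely many alarms on $\sigma*g$, so for large $n$ each of them raises one in $[a,n)$. A machine that identifies $\sigma*g$ is not among these $t$. For large $n$ its program on $(\sigma*g)\restriction n$ outputs $g(n)$ at $n$, so it raises an alarm at position $n$ of (1). There are only finitely many $\sigma$, which proves the assertion.

We define $\Gamma$ by a schedule on $W_t$ that works in rounds. It keeps a clopen set $R$ and a stack of pairs $(s,n)$, where $s$ is a *label* and $n$ is a position.

BEGIN CONSTRUCTION

At the start of a round, choose $a$ larger than all positions issued so far. Let $R=\{0,1\}^\omega$ and let the stack be empty. Move $v=0,1,2,\ldots$ of the round is as follows.

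1. Enumerate for $v$ steps the positions confirmed for $a$. If the position of some stack entry has appeared, take the lowest such entry, let $s$ be its label, and delete it and all entries above it. Otherwise let $s$ be the least label not yet used in any round.
2. Let $\tau$ be the lexicographically greatest string of length $\ell(s)$ with $[\tau]\cap R\ne\emptyset$.
3. Find $N\ge a$ with $q(N)\ge|\tau|$. Issue $\prod_{\tau(y)=1}x_y$ at a position $n\ge N$. Push $(s,n)$ onto the stack.
4. Replace $R$ by $R-[\tau]$. If $R$ is now empty, end the round.

END OF CONSTRUCTION

Step 3 ensures that $\Gamma\in\mathcal C^q$.

*Every round ends.* A label $s$ is used in at most $2^{\ell(s)}$ moves, since these moves choose different strings. Suppose that a round has infinitely many moves. We show by induction that each level of the stack eventually holds a permanent entry.

Suppose that all levels below $j$ hold permanent entries. After at most one more move, level $j$ is occupied. From then on, its entry can be deleted only as the lowest deleted entry, in which case it is replaced by one with the same label. This happens only finitely often, completing the induction.

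The position of a permanent entry is not confirmed for $a$, since otherwise step 1 would eventually delete the entry. So infinitely many positions $n\ge a$ are not confirmed for $a$, a contradiction.

*The strings $\tau_s$.* Each round uses a new label, so every label is used, and it is used in exactly one round. Let $\tau_s$ be the last string chosen with label $s$. It is known when that round ends, so the sequence is recursive. A label is reused only after its current position is confirmed. Hence every move with label $s$, except possibly the last, issues a confirmed position.

*The rank increases.* Let $f$ extend $\tau_s$ for only finitely many $s$. In a given round, consider the move at which $f$ leaves $R$. Let $\tau$ and $n$ be its string and position. Then $\tau\sqsubseteq f$, so $\Gamma(f)(n)=1$.

Let $\tau'$ be the string of an earlier move in this round. Then $f$ was in $R$ both before and after that move, so $f\restriction|\tau'|$ is lexicographically smaller than $\tau'$. Thus $\tau'(y)=1$ and $f(y)=0$ for some $y$, and the product issued at that move is 0 on $f$. It follows that $\Gamma(f)$ is 0 throughout $[a,n)$.

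In almost all rounds, the move at which $f$ leaves $R$ is not the last move with its label. In these rounds $n$ is confirmed for $a$. Now let $h$ be a finite variant of $g+\Gamma(f)$. For all large $a$, the string $h\restriction(n+1)$ is the string (1) with $\sigma=h\restriction a$. So $h$ has an $(a,t+1)$-bad prefix for infinitely many $a$, as required. ∎

For $EX$ the reduction can afford to wait, and single variables suffice. The case $k=1$ is close to the theorem of [OS02] quoted in the introduction.

**Lemma 4.4** *Lemma 4.3 remains true with $EX$ in place of $BC$ and $\mathcal M$ in place of $\mathcal C^q$.*

**Proof:** Again we give a schedule that works in rounds. A round starts with a number $a$ larger than all positions issued so far. Reserve the next $k2^a$ labels, and let $r$ be the largest value of $\ell$ on them. Issue the variables $x_0,\ldots,x_{r-1}$ at positions $n_0<\cdots<n_{r-1}$, all at least $a$.

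For $\sigma\in\{0,1\}^a$ and $w\in\{0,1\}^r$, let $g_{\sigma,w}$ be obtained from $\sigma*g$ by adding $w(y)$ at position $n_y$ for each $y<r$. This is a finite variant of $g$. So $t$ machines raise infinitely many alarms on it, and another machine $M_i$ identifies it.

If $g_{\sigma,w}$ has no $(a,t+1)$-bad prefix, then $M_i$ raises no alarm from position $a$ on, and therefore $g_{\sigma,w}=\varphi_{M_i(\sigma)}$. For each $\sigma$ this can hold for at most $k$ strings $w$.

Search until, for each $\sigma$, an $(a,t+1)$-bad prefix of $g_{\sigma,w}$ has been found for all but at most $k$ strings $w$. At most $k2^a$ strings are left over in total. Make them the strings $\tau_s$ of the reserved labels, and use $0^r$ for any spare labels. Start the next round with a number $a'>a$ that exceeds all positions issued and the lengths of all the prefixes found.

Let $f$ extend $\tau_s$ for only finitely many $s$, and let $h$ be a finite variant of $g+\Gamma(f)$. In almost every round, $w=f\restriction r$ is not left over, and $h\restriction a'=g_{\sigma,w}\restriction a'$ for $\sigma=h\restriction a$. So $h$ has an $(a,t+1)$-bad prefix for infinitely many $a$. ∎

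**Theorem 4.5** *Let $S\subseteq REC_{0,1}$, $k\ge1$ and $d\in\mathbb N$, and let $q$ be an order. Each of the following implies that $S$ has recursive strong measure zero.*

1. $\mathcal C^q_k(S)\in[1,k]BC^d$.
2. $\mathcal D^q_k(S)\in[1,k]BC^d$.
3. $\mathcal M_k(S)\in[1,k]EX^*$.

**Proof:** Exchanging 0 and 1 in all functions turns case 2 into case 1. So we consider cases 1 and 3. We first remove the anomalies by the standard device of repeating values.

In case 1, if $g\in\mathcal C^q_k(S)$, then the function $g'(n)=g(\lfloor n/(2d+1)\rfloor)$ is also in $\mathcal C^q_k(S)$. A program for $g'$ with at most $d$ anomalies yields a program for $g$: run it on the $2d+1$ copies of the argument until $d+1$ answers agree. Hence $\mathcal C^q_k(S)\in[1,k]BC$.

In case 3, if $g\in\mathcal M_k(S)$, then so is the function $g'(\langle x,y\rangle)=g(x)$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing. Suppose a machine converges on $g'$ to a program $e$ with finitely many anomalies. From the data we find in the limit the least $z$ such that $\varphi_e$ gives no wrong value of $g'$ at any argument at least $z$. Then $g(x)$ is the first value found among the $\varphi_e(\langle x,y\rangle)$ with $\langle x,y\rangle\ge z$. Hence $\mathcal M_k(S)\in[1,k]EX$.

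Let $\mathcal R$ be $\mathcal C^q$ in case 1 and $\mathcal M$ in case 3. Fix a team of $k$ machines that learns $\mathcal R_k(S)$ without anomalies. Suppose that Definition 2.2 fails for $S$ and the recursive function $\ell$. In particular $S\ne\emptyset$.

We define functions $g_t\in\mathcal R_k(S)$ of rank at least $t$, for $t=0,\ldots,k$. Let $g_0$ be the zero function. Given $g_t$ with $t<k$, all its finite variants lie in $\mathcal R_k(S)$, so Lemma 4.3 or 4.4 applies. It gives a reduction $\Gamma_t$ and a sequence $(\tau_s)$. By the choice of $\ell$, some $f_{t+1}\in S$ extends $\tau_s$ for only finitely many $s$. Then
$$g_{t+1}=g_t+\Gamma_t(f_{t+1})=\Gamma_0(f_1)+\cdots+\Gamma_t(f_{t+1})$$
has rank at least $t+1$. The sets $W_0,\ldots,W_t$ are disjoint, so at each argument at most one of these reductions has a nonzero polynomial. Hence $g_{t+1}\in\mathcal R_k(S)$.

All $k$ machines raise infinitely many alarms on $g_k$, so none identifies it. This contradicts $g_k\in\mathcal R_k(S)$. ∎

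**Corollary 4.6** *Let $q$ be an order, let $d\in\mathbb N$, and let $S\subseteq REC_{0,1}$ be closed under $\mathcal C^q$ or under $\mathcal D^q$. If $S\in BC^d$, then $S$ has recursive strong measure zero. If $S$ is also closed under joins, the same follows from $S\in[1,k]BC^d$ for any $k$.*

In particular, every hyperrobustly $BC$-learnable subset of $REC_{0,1}$ has recursive strong measure zero.

## 5 A Large Set That Stays Learnable

We now construct a single large set that matches the bounds of Section 4. We build one function against each martingale, and we build them all together as the columns of a partial array. Along the way we exclude unlikely coincidences between reductions of the array. This lets a learner discard wrong explanations of its data.

Let $\Omega=\{0,1\}^{\mathbb N\times\mathbb N}$ be the space of assignments to variables $x_{e,y}$. *Column $e$* of an assignment $X$ is the function $X^e(y)=X(e,y)$. For a partial assignment $F$, let $[F]$ be the set of its total extensions. Let $\lambda_F$ be the probability measure on $[F]$ under which the unassigned variables are independent fair bits. A *cylinder* is a set $[\rho]$ with $\rho$ finite.

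We use the Lebesgue density theorem in the following form. For each $\delta<1$, a set of positive measure has relative measure greater than $\delta$ in some cylinder.

The first lemma is the only place where the degree matters.

**Lemma 5.1** *Let $V$ be a countable set of variables, and give $\{0,1\}^V$ the uniform measure. Let $Z$ be the set of common zeros of any family of polynomials of degree at most $d$. Then $\{0,1\}^V$ has a finite partition into cylinders, each of which either lies in $Z$ or meets $Z$ in a null set.*

**Proof:** We use induction on $d$. If $d=0$, or if $Z$ is null, the trivial partition works.

Otherwise choose a cylinder $[\rho]$ in which $Z$ has relative measure greater than $1-2^{-d}$. A nonzero polynomial of degree at most $d$ takes the value 1 with probability at least $2^{-d}$. Indeed, however one fixes the variables outside a monomial of largest degree, a nonzero polynomial in at most $d$ variables remains. Hence the restriction $p|_\rho$ is the zero polynomial for each $p$ in the family.

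Let $\rho'$ be any assignment with the same domain as $\rho$. Then $p|_{\rho'}=p|_{\rho'}-p|_\rho$. In this difference, the monomials of $p$ that avoid the domain of $\rho$ cancel, and every other monomial loses a variable. So $p|_{\rho'}$ has degree at most $d-1$. Apply the induction hypothesis inside each of the finitely many cylinders $[\rho']$. ∎

Fix a uniformly recursive list of triples $(\Psi_j,C_j,d_j)$ with the following properties. The set $C_j\subseteq\mathbb N$ is finite, and $d_j\in\mathbb N\cup\{\infty\}$. The sequence $\Psi_j$ consists of polynomials of degree at most $d_j$ in the variables $x_{e,y}$ with $e\in C_j$. Every such triple with a primitive recursive sequence occurs in the list. To obtain it, list all primitive recursive sequences together with all choices of $C$ and $d$, and delete the monomials that violate the restrictions.

Each $\Psi_j$ is a continuous map from $\Omega$ to $\{0,1\}^\omega$. The next lemma is a version of learning branches of recursive trees.

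**Lemma 5.2** *Let $P_0\supseteq P_1\supseteq\cdots$ be a recursive sequence of clopen subsets of $\Omega$ with intersection $P$. Let $J\subseteq\mathbb N$ be recursive. For $g\in\bigcup_{j\in J}\Psi_j(P)$, let $j_g$ be the least $j\in J$ with $g\in\Psi_j(P)$.*

1. *There is a recursive function $j(\sigma)$ with $\lim_n j(g\restriction n)=j_g$ for all such $g$.*
2. *One IIM $BC$-identifies every such $g$ that is an isolated point of $\Psi_{j_g}(P)$.*

**Proof:** Let $A(j,\sigma,s)=\{X\in P_s:\sigma\sqsubseteq\Psi_j(X)\}$. This clopen set can be computed from $j$, $\sigma$ and $s$. Let $j(\sigma)$ be the least $j\in J$ with $j\le|\sigma|$ and $A(j,\sigma,|\sigma|)\ne\emptyset$, or 0 if there is none. The sets $A(j,g\restriction n,n)$ decrease with $n$. By compactness, they are all nonempty exactly when $g\in\Psi_j(P)$. This proves part 1.

On input $\sigma$, let $j=j(\sigma)$ and output the following program. Given $x$, search for $s$ and $b$ such that $\Psi_j(X)(x)=b$ for all $X\in A(j,\sigma,s)$, and return $b$.

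Let $g$ be isolated in $\Psi_{j_g}(P)$. For all long $\sigma\sqsubseteq g$ we have $j=j_g$ and $\Psi_j(P)\cap[\sigma]=\{g\}$. Each $A(j,\sigma,s)$ contains a preimage of $g$, so the program can only return $g(x)$. The compact sets $\{X\in A(j,\sigma,s):\Psi_j(X)(x)\ne g(x)\}$ decrease with $s$ and have empty intersection. So one of them is empty, and the program halts. ∎

**Theorem 5.3** *There is a set $L\subseteq REC_{0,1}$ such that*

1. $\mu_R(L)\ne0$;
2. $\bigcup_{k\ge1}\mathcal B_k(L)\in BC$;
3. $\mathcal T_k(L)\in[1,k+1]EX$ *for every* $k\ge1$.

**Proof:** Let $m_0,m_1,\ldots$ be uniformly partial recursive martingales with $m_e(\epsilon)=2^{-e-3}$, such that for every total recursive martingale $m$ some $m_e$ is a positive multiple of $m+1$. To get such a list, take each partial recursive candidate $m$ and rescale $m+1$. Release the values at $\sigma0$ and $\sigma1$ only after checking the martingale conditions at all prefixes of $\sigma$.

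Put
$$Z_{i,j,n}=\{X\in\Omega:\Psi_i(X)\restriction n=\Psi_j(X)\restriction n\},\qquad Z_{i,j}=\bigcap_nZ_{i,j,n}.$$
Number the triples $(i,j,\rho)$, with $\rho$ a finite assignment, by $c=0,1,2,\ldots$.

We build increasing sequences of finite assignments $F_s$ and clopen sets $U_s$, starting from the empty assignment and the empty set. Each column $F_s^e$ is a string on which $m_e$ is defined. The *weight* of a pair $(F',U')$ is
$$\lambda_{F'}(U')+\sum_e m_e\bigl((F')^e\bigr).$$
Since almost all columns are empty, the weight is a rational number that can be computed exactly.

BEGIN CONSTRUCTION

Stage $s=\langle e,u\rangle$:

1. Consider each triple $(i,j,\rho)$ with number $c\le s$ that has not yet acted. It *acts* if
$$\lambda_{F_s}(Z_{i,j,s}\cap[\rho])\le2^{-c-3}.$$
Obtain $U_{s+1}$ from $U_s$ by adding $Z_{i,j,s}\cap[\rho]$ for every triple that acts.
2. Let $\sigma=F_s^e$. If $m_e(\sigma0)$ and $m_e(\sigma1)$ converge within $s$ steps, obtain $F_{s+1}$ by appending a bit to column $e$. Choose the bit so that the weight of $(F_{s+1},U_{s+1})$ is at most that of $(F_s,U_{s+1})$. Otherwise let $F_{s+1}=F_s$.

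END OF CONSTRUCTION

A suitable bit exists in step 2, because the old weight is the average of the two possible new weights. The initial weight is $1/4$, and all the actions together add at most $\sum_c2^{-c-3}=1/4$. So the weight never exceeds $1/2$.

Let $F=\bigcup_sF_s$, let $P_s=[F_s]-U_s$, and let $P=\bigcap_sP_s$. Since $\lambda_{F_s}(U_s)\le1/2$, each $P_s$ is nonempty. By compactness, $P$ is a nonempty subset of $[F]$. Let $L$ be the set of infinite columns of $F$. Each of them is recursive.

*Part 1.* Let $m$ be a total recursive martingale, and let $m_e$ be a positive multiple of $m+1$. Then column $e$ is infinite, and $m_e\le1/2$ on all its prefixes. So $m$ does not win on $F^e\in L$.

For the other two parts we need the following claim.

*Claim.* Suppose that all columns of $F$ in $C_i$ are infinite, so that $\Psi_i$ has a constant value $g$ on $[F]$. For any $j$, let $Y_j=\{X\in[F]:\Psi_j(X)=g\}$. If $\rho$ is finite and $\lambda_F(Y_j\cap[\rho])=0$, then $Y_j\cap[\rho]\cap P=\emptyset$.

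To prove the claim, note that $Y_j=Z_{i,j}\cap[F]$. Let $c$ be the number of $(i,j,\rho)$. Choose $n$ with $\lambda_F(Z_{i,j,n}\cap[\rho])\le2^{-c-3}$. This event depends on finitely many variables. For large $s$, the assignments $F_s$ and $F$ have the same restriction to those variables. Hence for all large $s$,
$$\lambda_{F_s}(Z_{i,j,s}\cap[\rho])\le\lambda_{F_s}(Z_{i,j,n}\cap[\rho])=\lambda_F(Z_{i,j,n}\cap[\rho])\le2^{-c-3}.$$
So the triple acts at some stage, and a superset of $Z_{i,j}\cap[\rho]$ is removed from $P$. The claim follows.

*Part 2.* Apply Lemma 5.2 with $J=\{j:d_j<\infty\}$. Let $g\in\mathcal B_k(L)$. Then $g$ is the constant value on $[F]$ of some $\Psi_i$ as in the claim, with $i\in J$. Since $P\ne\emptyset$, we have $g\in\Psi_i(P)$. So $j=j_g$ exists, and it remains to show that $g$ is isolated in $\Psi_j(P)$.

Write $\Psi_j=(p_n)$. As a set of assignments to the variables left open by $F$, the set $Y_j$ consists of the common zeros of the polynomials $p_n|_F+g(n)$. These have degree at most $d_j$. By Lemma 5.1, $[F]$ splits into finitely many relative cylinders, each of which lies in $Y_j$ or meets $Y_j$ in a $\lambda_F$-null set.

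Let $K$ be the union of the cylinders of the second kind. By the claim, $K\cap P$ contains no point of $Y_j$. Hence $P-Y_j=P\cap K$, which is compact. Its image $\Psi_j(P)-\{g\}$ is therefore closed, so $g$ is isolated in $\Psi_j(P)$.

*Part 3.* Apply Lemma 5.2 with $J=\{j:|C_j|\le k\}$.

For an index $j$, a set $E\subseteq C_j$ and a finite assignment $\rho$, define a partial recursive function $h_{j,E,\rho}$ as follows. On input $n$, take the $n$th polynomial of $\Psi_j$. For its variables in the columns $E$, wait for their values in $F$ and substitute them. For its other variables in the domain of $\rho$, substitute the values of $\rho$. Output the majority value of the remaining polynomial, or 0 in case of a tie. If all columns in $E$ are infinite, then $h_{j,E,\rho}$ is total for every $\rho$.

Let $g\in\mathcal T_k(L)$. As in part 2, the claim applies to $g$, and $j=j_g$ exists. Let $E$ be the set of those $e\in C_j$ for which $F^e$ is infinite. Since $Y_j\cap P\ne\emptyset$, the claim gives $\lambda_F(Y_j)>0$. Choose a finite assignment $\rho_0$ to variables left open by $F$ such that $Y_j$ has relative measure greater than $1/2$ in $[F]\cap[\rho_0]$. Let $\rho$ consist of $\rho_0$ together with the finite columns $F^e$ for $e\in C_j-E$. Then $h_{j,E,\rho}=g$.

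The team consists of machines $N_0,\ldots,N_k$. On input $\sigma$, machine $N_t$ computes $j'=j(\sigma)$. It lets $E'$ consist of the $t$ indices in $C_{j'}$ whose columns in $F_{|\sigma|}$ are longest, breaking ties by index. Among the first $|\sigma|$ finite assignments, it takes the first $\rho'$ for which no disagreement between $h_{j',E',\rho'}$ and $\sigma$ appears within $|\sigma|$ steps. It outputs a fixed index of $h_{j',E',\rho'}$. If one of these choices is impossible, it outputs a default index.

Take $t=|E|\le k$. On the prefixes of $g$, the value $j'$ converges to $j$, and $E'$ converges to $E$. All the functions $h_{j,E,\rho'}$ are total, and one of them is $g$. So $N_t$ converges to an index of $g$. ∎

**Corollary 5.4** *There is a set $S\in BC$ that is closed under joins and under $\mathcal B$, and satisfies $\mu_R(S)\ne0$ and $\mu_P(S)\ne0$.*

**Proof:** Let $S=\bigcup_k\mathcal B_k(L)$. Joins and compositions of primitive recursive reductions of bounded degree are again primitive recursive and of bounded degree, so $S$ has the closure properties. It contains $L$, so $\mu_R(S)\ne0$. It is dense, so $\mu_P(S)\ne0$. ∎

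Viewed as a family of subsets of $\mathbb N$, this $S$ is a Boolean algebra containing all primitive recursive sets. It is closed downward under polynomial-time bounded truth-table and parity reductions. By Theorem 3.1 it is effectively meager, and by Theorem 4.5 no finite team $EX^*$-identifies it.

**Corollary 5.5** *Let $k\ge1$ and $d\in\mathbb N$, and let $\mathcal R$ be a family of reductions with $\mathcal M\subseteq\mathcal R\subseteq\mathcal T$. Let $n(\mathcal I)$ be the least $n$ such that $\mathcal R_k(S)\in[1,n]\mathcal I$ for some $S\subseteq REC_{0,1}$ with $\mu_R(S)\ne0$.*

1. $n(EX)=n(EX^*)=k+1$.
2. *If $\mathcal R\subseteq\mathcal B$, then $n(BC^d)=1$.*
3. *If $\mathcal R$ contains $\mathcal C^q$ or $\mathcal D^q$ for some order $q$, then $n(BC^d)=k+1$.*

**Proof:** Theorem 4.5 gives the lower bounds and Theorem 5.3 gives the upper bounds. ∎

## 6 The Gains Need Not Persist

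By Corollary 4.6 and Lemma 2.3, a set in $BC$ that is closed under $\mathcal T$ admits a martingale whose capital is at least $2^{n-\sqrt n}$ infinitely often. We show that "infinitely often" cannot be improved to "almost always", even for much slower growth.

**Theorem 6.1** *There is a set $S\in BC$, closed under joins and under $\mathcal T$, such that for every recursive martingale $m$ some $f\in S$ satisfies $\liminf_n m(f\restriction n)/n<\infty$.*

**Proof:** Take the list $(m_e)$ from Theorem 5.3. For each $e$ we keep a string $\sigma$, initially empty, and write $N=2^{|\sigma|}$. At stage $s$, first let
$$D^e_s=\{f\in[\sigma]:f(y)=0\text{ whenever }N\le y<s\}.$$
Then check whether $m_e$ converges within $s$ steps on all strings of length at most $N$. If it does, choose $\tau\sqsupseteq\sigma$ of length $N$ with $m_e(\tau)\le m_e(\sigma)$, and replace $\sigma$ by $\tau0^s$. Note that $m_e(\tau)\le m_e(\sigma)\le N\,m_e(\epsilon)$.

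The sets $D^e_s$ are nonempty and decrease with $s$. If $\sigma$ changes only finitely often, their intersection is finite. Otherwise it consists of a single recursive function $f_e$, and $m_e(f_e\restriction N)\le N\,m_e(\epsilon)$ for infinitely many $N$. The second case holds whenever $m_e$ is total.

Let $L'$ be the set of these $f_e$, and let $S=\bigcup_k\mathcal T_k(L')$. Then $S$ has the required closure and martingale properties. Apply Lemma 5.2 with $J=\mathbb N$ and
$$P_s=\{X:X^e\in D^e_s\text{ for all }e\le s\}.$$
Every member of $S$ lies in some $\Psi_j(P)$. Each $\Psi_j(P)$ is finite, because $\Psi_j$ reads finitely many columns and each column has finitely many possible values in $P$. So all its points are isolated, and $S\in BC$. ∎

In the terminology of [AHLM07], this set has recursive dimension 0 and recursive strong dimension 1.

## 7 Conclusions and Open Problems

Without closure conditions, learnable sets become large at $EX_0$ for both category and recursive measure [FFG+98]. For sets closed under reductions, the two notions part. No finite team of $BC^d$-machines learns such a set unless it is effectively meager. For measure, one $BC$-machine can learn a large set closed under joins and primitive recursive reductions of bounded degree. Once closure under conjunctions of growing length is required, it can learn only sets of recursive strong measure zero.

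The proof of Theorem 5.3(2) works for every uniformly recursive family of reductions whose fibers, also after fixing some of the variables, satisfy the conclusion of Lemma 5.1. We do not know whether a condition of this kind is necessary. It would also be of interest to characterize the sets $S$ with $\mathcal T_1(S)\in BC$. Theorem 4.5 gives a necessary condition, and Theorem 6.1 limits how far that condition can be strengthened.
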